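# Maxmin equilibrium and the steady states of misspecified Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian agent with a possibly misspecified model controls a Markov decision process. Suppose that her state-action frequencies converge, and that on the path of play the best-fitting models agree and predict no impossible transition. I show that the limit is a *maxmin equilibrium*: it is optimal in a worst-case Bellman equation on the original state space, and no plan improves on it in all best-fitting models. This holds even when the limit is not a Berk-Nash equilibrium, and there is a partial converse. Under continuity and growth conditions, the result allows a Polish state space, compact action and parameter spaces, and unbounded payoffs. Frequencies need only converge weakly, together with one moment. The learning foundations of Esponda and Pouzo (2021) are extended to this setting, with a stronger conclusion and new sufficient conditions. An example answers their open question negatively: under weak identification, visiting every state does not make a limit frequency a Berk-Nash equilibrium.

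## 1 Introduction

The study of learning with a wrong model goes back to Berk (1966) in statistics and to Arrow and Green (1973) and Nyarko (1991) in economics. Much recent work rests on Berk-Nash equilibrium (Esponda and Pouzo, 2016), which describes long-run behavior without tracking the posterior. Esponda and Pouzo (2021; henceforth EP) carried the concept to problems in which actions move a state variable. Equilibrium behavior solves

$$V_\mu(s)=\max_{x}\int\{\pi(s,x,s')+\delta V_\mu(s')\}\,\bar Q_\mu(ds'\mid s,x).\tag{1}$$

Here $\mu$ is one fixed belief over the models that best fit the data generated by this behavior, and $\bar Q_\mu$ is their average transition function.

EP's learning foundation (their Theorems 2 and 3) assumes finitely many states and actions, convergent state-action frequencies, and *weak identification*: the best-fitting models agree on the path of play. The limit is then a Berk-Nash equilibrium in three cases: the agent regards the problem as static; the best-fitting models agree everywhere; or all states are visited and her intended behavior converges.

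Three problems remain. First, EP exhibit a correctly specified agent whose steady state is not a Berk-Nash equilibrium, and in such cases they fall back on the dynamic program that has the belief as a state variable. Second, two of their three applications have a continuum of states, and they leave the extension open. Third, they leave open whether convergence of intended behavior can be dropped from the last case.

The main result of this paper addresses the first problem by replacing (1) with

$$U(s)=\min_{\mu}\max_{x}\int\{\pi(s,x,s')+\delta U(s')\}\,\bar Q_\mu(ds'\mid s,x),\tag{2}$$

where $\mu$ ranges over beliefs on the best-fitting models. Assume weak identification and *no phantom transitions*, meaning that on the path of play the best-fitting models predict no transition that is in fact impossible. Both assumptions are automatic under correct specification. Theorem 1 shows that steady-state behavior attains $U$, and that no plan earns more than $U$ in every best-fitting model. An expected-utility maximizer thus ends up acting as if nature chose the worst belief afresh at each state. The theorem does not restrict which states are visited or what the models predict off the path.

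Theorem 3 is a partial converse. In finite problems with $\delta>0$, and under the same two assumptions, every pure, strict and irreducible maxmin equilibrium arises with probability close to one from some full-support prior, provided play starts on its path.

For the second problem, Theorem 1 is proved for a Polish state space, compact action and parameter spaces, and unbounded payoffs and log-likelihoods, subject to continuity and growth conditions. Frequencies must converge weakly, together with one moment. In the same setting, Theorem 2 shows that in each of EP's three cases the limit is both a Berk-Nash and a maxmin equilibrium, and it adds further cases. For the third problem, Proposition 2 gives a two-state counterexample for every discount factor.

The closest extension of EP is by Anderson, Duanmu, Ghosh and Khan (2024), who prove existence of equilibrium on infinite spaces. Their learning theorem requires a compact state space and a strong mode of convergence, which they describe as reasonable when states and actions are countable. In static problems, Esponda, Pouzo and Yamamoto (2021) show that convergent frequencies and weak identification suffice for Berk-Nash equilibrium. Fudenberg, Lanzani and Strack (2021) refine the concept and prove stability results, to which Theorem 3 is similar in spirit. Zhu and Han (2026) and Satpathy (2026) study other learning rules in finite Markov decision processes.

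The link to maxmin behavior builds on an idea of Battigalli, Cerreia-Vioglio, Maccheroni and Marinacci (2015). In simultaneous-move games with observable payoffs, a Bayesian self-confirming equilibrium is also a maxmin one, because only untried actions are ambiguous. Battigalli, Catonini, Lanzani and Marinacci (2019) show that such comparisons across ambiguity attitudes can fail in sequential games. Equation (2) is a Shapley (1953) equation of the kind used in robust dynamic programming (Iyengar, 2005; Wiesemann, Kuhn and Rustem, 2013). Here it is derived from Bayesian learning.

Sections 2 and 3 set out the model and the equilibrium concepts, and Section 4 gives two examples. Section 5 contains the results and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Markov decision processes

Spaces of probability measures carry the weak topology, and $[a]$ denotes the point mass at $a$.

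**Definition 1.** A *Markov decision process* (MDP) consists of

- a Polish state space $S$ and a compact metric action space $X$;
- an initial distribution $p_0\in\Delta(S)$;
- a continuous transition function $Q:S\times X\to\Delta(S)$;
- a continuous payoff function $\pi:S\times X\times S\to\mathbb R$;
- a discount factor $\delta\in[0,1)$.

At date $t$ the agent sees $s_t$ and picks $x_t$. The state $s_{t+1}$ is drawn from $Q(\cdot\mid s_t,x_t)$, and she collects $\pi(s_t,x_t,s_{t+1})$. Write $Z=S\times X$, $z=(s,x)$ and $y=(s,x,s')$. A *plan* is a Borel rule assigning a distribution over actions to each history, or a finite lottery over such rules.

## 3 Subjective Markov decision processes

### 3.1 Setup

**Definition 2.** A *subjective MDP* (SMDP) is an MDP together with transition functions $Q_\theta$, indexed by a compact metric space $\Theta$. It is *correctly specified* if some $Q_\theta$ equals $Q$. It is *subjectively static* if neither $\pi$ nor any $Q_\theta$ depends on the current state.

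**Definition 3.** An SMDP is *regular* if there are continuous functions $v,w:S\to[1,\infty)$ and constants $C,\rho>0$, with $\delta\rho<1$, such that the following hold. Write $\bar w(y)=w(s)+w(s')$.

- **(R1)** There are $\sigma$-finite measures $\nu_z$ on $S$ with $Q(\cdot\mid z)\ll\nu_z$ and $Q_\theta(ds'\mid z)=q_\theta(z,s')\nu_z(ds')$. The density $q_\theta(y)\in[0,\infty)$ is continuous in $(\theta,y)$.
- **(R2)** Both $Q_\theta(\cdot\mid z)$ and $\int v\,dQ_\theta(\cdot\mid z)$ are continuous in $(\theta,z)$. Moreover, $\int v\,dQ_\theta(\cdot\mid s,x)\le\rho v(s)$ and $|\pi(y)|\le C(v(s)+v(s'))$.
- **(R3)** $\ln q_\theta\le C\bar w$ for all $\theta$. Each $\theta$ has an open neighborhood $N_\theta$ and a constant $C_\theta$ such that $\ln q_{\theta'}(y)\ge-C_\theta\bar w(y)$ whenever $\theta'\in N_\theta$ and $q_\theta(y)>0$.
- **(R4)** There is a countable dense set $\hat\Theta\subseteq\Theta$ such that $q_\theta(z,\cdot)>0$ holds $Q(\cdot\mid z)$-a.s., for all $\theta\in\hat\Theta$ and all $z$.

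Every finite SMDP that is regular in EP's sense qualifies, with counting measures and $v=w=\rho=1$. All SMDPs below are regular. Let $J^\varphi_\theta(s)$ be the expected discounted payoff of plan $\varphi$ from state $s$ under $Q_\theta$, which is finite by (R2). Let $\bar Q_\mu=\int Q_\theta\,\mu(d\theta)$.

### 3.2 Equilibrium

For $m\in\Delta(Z)$, let $m_S$ be the state marginal and $m(\cdot\mid s)$ the conditional distribution of the action. The pairs in $E_m=\operatorname{supp}m$ are *on path*, and the states in $S_m=\operatorname{supp}m_S$ are *visited*. Since $X$ is compact, $S_m$ is the projection of $E_m$.

Call $m$ *stationary* if $m_S=\int Q(\cdot\mid z)\,m(dz)$ and $\int w\,dm_S<\infty$. In that case

$$Q(S_m\mid z)=1\quad\text{for all }z\in E_m,\tag{3}$$

because the left side is upper semicontinuous in $z$ and equals one $m$-a.e.

**Definition 4.** For stationary $m$, put $P_m(dy)=m(dz)Q(ds'\mid z)$. The set of *best-fitting models* is

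$$\Theta_Q(m)=\arg\max_{\theta\in\Theta}L(m,\theta),\qquad L(m,\theta)=\int\ln q_\theta\,dP_m .$$

These are the minimizers of EP's weighted Kullback-Leibler divergence whenever that divergence is finite for some $\theta$.

**Lemma 1.** *Let $m$ be stationary. (i) $\Theta_Q(m)$ is nonempty and compact. (ii) Among continuous functions bounded in absolute value by a multiple of $v$, equation (1) has a unique solution $V_\mu$. So does equation (2) when $\mu$ ranges over $\Delta(\Theta_Q(m))$; call this solution $U_m$.*

*Proof.* In Appendix A.1.

**Definition 5 (EP).** A stationary $m$ is a *Berk-Nash equilibrium* if there is $\mu\in\Delta(\Theta_Q(m))$ such that, for every $(s,x)\in E_m$, the action $x$ attains the maximum in (1) at $s$.

**Definition 6.** A stationary $m$ is a *maxmin equilibrium* if, for every $(s,x)\in E_m$,

(i) $U_m(s)=\int\{\pi(s,x,s')+\delta U_m(s')\}\,Q_\theta(ds'\mid s,x)$ for all $\theta\in\Theta_Q(m)$;

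(ii) no plan $\varphi$ has $J^\varphi_\theta(s)>U_m(s)$ for all $\theta\in\Theta_Q(m)$.

Condition (i) can be checked by value iteration on $S$, with no belief updating. Condition (ii) also covers plans that experiment, and a single plan is enough to refute it.

### 3.3 Identification

**Definition 7.** Given a stationary $m$, the SMDP

- is *weakly identified* if all best-fitting models have the same $Q_\theta(\cdot\mid z)$ at each $z\in E_m$;
- is *identified* if this holds at each $z\in Z$;
- has *no phantom transitions* if $\operatorname{supp}Q_\theta(\cdot\mid z)\subseteq\operatorname{supp}Q(\cdot\mid z)$ for all $\theta\in\Theta_Q(m)$ and $z\in E_m$.

The first two notions are EP's. The third holds whenever the agent knows which transitions are possible, however wrong she is about their probabilities.

**Proposition 1.** *A correctly specified SMDP is weakly identified and has no phantom transitions, given any stationary $m$.*

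*Proof.* Let $Q=Q_{\theta^0}$. By (R3), $L(m,\theta^0)$ is finite. The difference $L(m,\theta^0)-L(m,\theta)$ is the $m$-average of the Kullback-Leibler divergence between $Q(\cdot\mid z)$ and $Q_\theta(\cdot\mid z)$. Hence best-fitting models agree with $Q$ for $m$-a.e. $z$, and by continuity on all of $E_m$. ∎

## 4 Examples

### 4.1 Stochastic growth

Take EP's growth model, with the saving rate $x$ restricted to a compact subinterval of $(0,1)$. The state consists of log wealth $\ell\in\mathbb R$ and an i.i.d. two-valued taste shock $\zeta$ with known distribution. The payoff is $\zeta(\ell+\ln(1-x))$, and

$$\ell'=\alpha^*+\beta^*(\ell+\ln x)+\gamma^*\zeta+\xi,\qquad \xi\sim N(0,1),\quad|\beta^*|<1 .$$

The agent omits the term $\gamma^*\zeta$. Her parameter $(\alpha,\beta)$ lies in a compact convex set on which $\delta|\beta|<1$.

This SMDP is regular, with $w=1+\ell^2$ and $v=A+|\ell|$ for a large constant $A$. Under a stationary $m$, log wealth has unbounded support, so the regressor $\ell+\ln x$ is not constant. Hence $L(m,\cdot)$ is strictly concave and the SMDP is identified.

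For some constant $c$, convexity gives

$$\ell_{t+1}^4\le|\beta^*|\,\ell_t^4+(c+|\xi_t|)^4/(1-|\beta^*|)^3 .$$

The time averages of $\ell_t^4$ are therefore almost surely bounded, so weak convergence of the frequencies implies convergence of the average of $w$. By Theorem 2 below, almost surely, if the frequencies converge weakly then their limit is a Berk-Nash equilibrium. The earlier learning theorems do not apply, because the state space is not compact.

### 4.2 A bandit problem

Let $S=\{0,1\}$ and $\pi=s'$. A safe arm succeeds with probability $2/3$. Two risky arms succeed with probabilities $\theta$ and $1-\theta$, where $\Theta=\{1/10,9/10\}$ contains the truth. Always playing safe is a Berk-Nash equilibrium for every $\delta$, and it has $U_m=\frac{2/3}{1-\delta}$.

Consider the plan that tries a random risky arm once, keeps it forever after a success, and switches to the other forever after a failure. It earns $\frac12+\frac{41}{50}\frac{\delta}{1-\delta}$ in both models. For $\delta>25/48$ this exceeds $U_m$. Maxmin equilibrium can therefore exclude outcomes that Berk-Nash equilibrium allows.

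## 5 Equilibrium foundation

### 5.1 Bayesian learning in SMDPs

After a transition $y$, the belief $\mu$ becomes $B(y,\mu)(d\theta)=q_\theta(y)\mu(d\theta)/\bar q_\mu(y)$, where $\bar q_\mu=\int q_\theta\,\mu(d\theta)$. Set $B(y,\mu)=\mu$ if $\bar q_\mu(y)=0$. The agent's value satisfies

$$\begin{aligned}W(s,\mu)&=\max_xG(s,x,\mu),\\ G(z,\mu)&=\int\{\pi(z,s')+\delta W(s',B(z,s',\mu))\}\,\bar Q_\mu(ds'\mid z).\end{aligned}\tag{4}$$

An action that attains the maximum is *Bayes-optimal* at $(s,\mu)$.

**Lemma 2.** *(i) Equation (4) has a unique continuous solution with $|W|/v$ bounded, and $G$ is continuous. The value $W(s,\mu)$ is the maximum of $\int J^\varphi_\theta(s)\mu(d\theta)$ over all plans, and $G(s,x,\mu)$ is its maximum over plans that start with $x$.*

*(ii) Let $\Theta'\subseteq\Theta$ be nonempty and compact, and let $c\in\mathbb R$. There is no plan with $J^\varphi_\theta(s)>c$ for all $\theta\in\Theta'$ if and only if $W(s,\mu)\le c$ for some $\mu\in\Delta(\Theta')$.*

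*(iii) Let the SMDP be weakly identified given $m$, and let $z\in E_m$. For $\nu_z$-a.e. $s'$, the map $\theta\mapsto q_\theta(z,s')$ is constant on $\Theta_Q(m)$, and so $B(z,s',\mu)=\mu$ for all $\mu\in\Delta(\Theta_Q(m))$.*

*Proof.* In Appendix A.1.

Part (i) is standard Bayesian dynamic programming (Rieder, 1975). Part (ii) is a minimax argument in the tradition of Wald (1950); see arXiv:2612.16353 for a related representation of robust MDPs.

Fix a full-support prior $\mu_0$ and an *optimal policy function*, that is, a Borel kernel $f(dx\mid s,\mu)$ carried by Bayes-optimal actions. Together with $p_0$ and $Q$, these determine the law of $(s_t,x_t,\mu_t)_{t\ge0}$. Let $m_t=\frac1t\sum_{\tau<t}[z_\tau]$.

**Definition 8.** A history has *steady state* $m\in\Delta(Z)$ if $m_t\to m$ weakly and $\int w(s)\,dm_t\to\int w(s)\,dm<\infty$.

The steady state may depend on the history. The moment condition is redundant when $w$ is bounded.

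**Definition 9.** A *regime* of a stationary $m$ is a pair $(n,\mu)$ such that $n$ is stationary, $E_n\subseteq E_m$, $\mu\in\Delta(\Theta_Q(m))$, and $x$ is Bayes-optimal at $(s,\mu)$ for every $(s,x)\in E_n$.

**Lemma 3.** *With probability one, if the history has a steady state $m$, then:*

*(i) $m$ is stationary, and $\mu_t(O)\to1$ for every open $O\supseteq\Theta_Q(m)$;*

*(ii) if the SMDP is weakly identified given $m$, then $m=\int n_\mu\,\lambda(d\mu)$ for some probability measure $\lambda$, where $(n_\mu,\mu)$ is a regime of $m$ for $\lambda$-a.e. $\mu$.*

*Proof.* In Appendix A.2.

Part (i) extends Berk's argument and EP's Lemma 2. Part (ii) applies the occupation-measure method of stochastic control (e.g., Borkar, 1988) to states, actions and beliefs jointly. Beliefs need not converge, but at most dates they move so slowly that play reaches a stationary pattern before they change appreciably.

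**Theorem 1.** *Consider a regular SMDP, a full-support prior and an optimal policy function. With probability one, the following holds. If the history has a steady state $m$, and given $m$ the SMDP is weakly identified and has no phantom transitions, then $m$ is a maxmin equilibrium. It is also a Berk-Nash equilibrium if and only if $V_\mu=U_m$ on $S_m$ for some $\mu\in\Delta(\Theta_Q(m))$.*

*Proof.* In Appendix A.3.

The proof compares $W$ and $U_m$ in both directions. A belief on the best-fitting models stays on them whatever is observed, so $W\ge U_m$ everywhere. This bound replaces the nonnegative value of experimentation, which EP show can fail in dynamic problems. In the other direction, an agent within a regime expects to take only actions on which the best-fitting models agree. Nature cannot lower the payoff of these actions in (2), so $U_m\ge W$ at the states of the regime. The regimes may have different beliefs, but all of them attain the same function $U_m$.

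The conclusion cannot be replaced by Berk-Nash equilibrium, as EP's correctly specified five-state example shows. (Moving its parameter values $0$ and $1$ slightly inward ensures (R4) and preserves its strict inequalities.)

Three more notions are needed to state conditions under which Berk-Nash equilibrium does follow.

- A stationary $m$ is *connected* if there is $s^0\in S_m$ with the following property: $S_m$ is the only closed set $A\subseteq S_m$ that contains $s^0$ and satisfies $Q(A\mid s,x)=1$ whenever $(s,x)\in E_m$ and $s\in A$. With finitely many states and actions, this says that the chain induced by $m$ on $S_m$ is irreducible.
- The SMDP is *rectangular* if $S$ is finite, $\Theta=\prod_s\Theta_s$, and $q_\theta(s,\cdot,\cdot)$ depends only on $\theta_s$. The prior may correlate the coordinates.
- The SMDP is *ordered* given $m$ if $S$ is a closed subset of $\mathbb R^d$, $\pi$ is nondecreasing in $(s,s')$, and some $\underline\theta\in\Theta_Q(m)$ has the following property: $Q_\theta(\cdot\mid\tilde s,x)$ first-order stochastically dominates $Q_{\underline\theta}(\cdot\mid s,x)$ for all $\theta\in\Theta_Q(m)$, $\tilde s\ge s$ and $x$.

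**Theorem 2.** *Consider a regular SMDP, a full-support prior and an optimal policy function. With probability one, the following holds. Suppose that the history has a steady state $m$ and that the SMDP is weakly identified given $m$. Then $m$ is both a Berk-Nash equilibrium and a maxmin equilibrium in each of these cases:*

1. *The SMDP is subjectively static.*
2. *The SMDP is identified given $m$.*
3. *$S_m=S$, and there are dates $t_k\to\infty$ with $f(\cdot\mid s,\mu_{t_k})\to m(\cdot\mid s)$ for $m_S$-a.e. $s$.*
4. *$S_n=S$ for every stationary $n$ with $E_n\subseteq E_m$.*
5. *There are no phantom transitions, $\delta>0$, $m$ is connected, and the best-fitting models agree at every $(s,x)$ with $s\notin S_m$.*
6. *There are no phantom transitions, and the SMDP is rectangular or ordered given $m$.*

*Proof.* In Appendix A.4.

Cases 1 and 2 contain EP's Theorem 2, and case 3 contains their Theorem 3. For the latter, let $S$ and $X$ be finite. The variables $1\{s_t=s\}\big(1\{x_t=x\}-f(x\mid s,\mu_t)\big)$ are bounded martingale differences. So, almost surely, if intended behavior $f(\cdot\mid s,\mu_t)$ converges, its limit at each visited state is $m(\cdot\mid s)$.

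Cases 4–6 do not require intended behavior to converge. Case 6 also allows unvisited states about which the best-fitting models disagree.

The next result runs in the opposite direction. When $S$ and $X$ are finite, call $m$ *pure* if it uses one action at each visited state. Call a maxmin equilibrium *strict* if it remains one after some $\gamma>0$ is added to the payoff of every pair outside $E_m$.

**Theorem 3.** *Let $\delta>0$, and let $m$ be a connected maxmin equilibrium of a regular SMDP. Suppose that, given $m$, the SMDP is weakly identified and has no phantom transitions.*

*(i) There is a single belief $\mu\in\Delta(\Theta_Q(m))$ at which all on-path actions are Bayes-optimal, and which on-path transitions almost surely leave unchanged.*

*(ii) Suppose also that $S$ and $X$ are finite, $m$ is pure and strict, and $p_0(S_m)=1$. For each $\varepsilon>0$ there is a full-support prior under which every optimal policy function yields steady state $m$ with probability at least $1-\varepsilon$.*

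*Proof.* In Appendix A.5.

EP leave open whether their Theorem 3 holds when frequencies converge but intended behavior does not. The following example shows that it does not.

**Example.** Let $S=\{-1,1\}$, $X=\{a,b\}$ and $s_0=1$. In truth, $a$ keeps the state and $b$ flips it. Payoffs are

$$\pi(s,a,s')=0,\qquad\pi(s,b,s')=1\{s'\ne s\}-\tfrac25 .$$

Put $r=(1-\delta)/4$, and define $\eta$ by $\eta/(1-\eta)=r^2/2$. The prior is uniform on $\Theta=\{-1,1\}\times[\frac12,\frac34]$. Under model $(k,u)$, whatever the current state, the next state equals $k$ with probability $u$ after $a$ and with probability $\eta$ after $b$. All subjective probabilities are positive, so the SMDP is regular. Let $m$ put probability $1/2$ on each of $(1,a)$ and $(-1,a)$.

**Proposition 2.** *In this example, for every $\delta\in[0,1)$ and every optimal policy function, $m_t\to m$ almost surely. All states are visited and the SMDP is weakly identified given $m$, but $m$ is not a Berk-Nash equilibrium. If $\delta>0$, it is not a maxmin equilibrium either.*

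*Proof.* In Appendix A.6.

Waiting in a state slowly persuades the agent that a flip from that state is likely to succeed. When she tries, the flip succeeds, and this persuades her that a flip back would fail. She alternates between ever longer waits, which no single belief supports. The example also shows that the assumption on phantom transitions cannot be removed from Theorem 1, even when all states are visited.

### 5.2 Discussion

*Choice of concept.* In the cases of Theorem 2, both concepts apply and their restrictions can be combined. Outside those cases, equation (2) remains valid under the assumptions of Theorem 1. By Proposition 1, this covers every correctly specified regular SMDP.

*Convergence.* Like EP's results, Theorems 1 and 2 describe limits when they exist, and they maintain weak identification. Theorem 3(ii) proves convergence only for a suitably chosen prior, and it does not cover mixed equilibria.

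## 6 Conclusion

A fixed belief can fail to describe long-run Bayesian behavior in a Markov decision process. Under weak identification and without phantom transitions, a Bellman equation on the original state space still applies, once the belief is chosen pessimistically state by state. A steady state is then a Berk-Nash equilibrium exactly when one belief delivers this worst-case value at all visited states.

## A Appendix

When $m$ is fixed, write $\Theta^*=\Theta_Q(m)$ and $U=U_m$.

### A.1 Proof of Lemmas 1 and 2

**Claim A.** *Let $P_k\to P$ weakly on a Polish space, and let $h\ge0$ be continuous with $\int h\,dP_k\to\int h\,dP<\infty$.*

*(i) If $g\le h$ is upper semicontinuous with values in $[-\infty,\infty)$, then $\limsup_k\int g\,dP_k\le\int g\,dP$.*

*(ii) If $g$ is Borel, $|g|\le h$, and $g$ is continuous at $P$-a.e. point, then $\int g\,dP_k\to\int g\,dP$.*

*Proof.* For (i), apply the portmanteau theorem to the nonnegative lower semicontinuous function $h-g$. For (ii), apply (i) to the upper semicontinuous envelopes of $g$ and $-g$. ∎

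*Lemma 1(i).* By stationarity, $\bar w$ is $P_m$-integrable. By (R3) and Fatou's lemma, $L(m,\cdot)$ is upper semicontinuous. By (R3) and dominated convergence, it is finite and continuous at every $\theta$ with $q_\theta>0$ $P_m$-a.s. Such points exist by (R4). So $\Theta^*$ is nonempty and compact, and the maximum is finite. In particular, every $\theta\in\Theta^*$ has $q_\theta>0$ $P_m$-a.s. and is a continuity point of $L(m,\cdot)$.

*Lemmas 1(ii) and 2(i).* Let $\mathcal C$ be the Banach space of continuous functions $F$ on $S\times\Delta(\Theta)$ with $\|F\|=\sup|F|/v<\infty$. Define $G_F$ as in (4), with $F$ in place of $W$.

Let $(z_k,\mu_k)\to(z,\mu)$. By (R2) and compactness of $\Theta$, the measures $\bar Q_{\mu_k}(\cdot\mid z_k)$ converge weakly to $\bar Q_\mu(\cdot\mid z)$, and the integrals of $v$ converge. The map $B$ is continuous on the open set $\{(y,\mu):\bar q_\mu(y)>0\}$, and $\bar q_\mu(z,\cdot)>0$ holds $\bar Q_\mu(\cdot\mid z)$-a.s. Claim A(ii), applied to $[z_k,\mu_k]\otimes\bar Q_{\mu_k}(\cdot\mid z_k)$, shows that $G_F$ is continuous.

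By (R2) and compactness of $X$, the operator $TF=\max_xG_F$ is a contraction of $\mathcal C$ with modulus $\delta\rho$. Its fixed point is $W$. The same argument without $B$, using compactness of $\Delta(\Theta^*)$, gives $V_\mu$ and $U$.

Now draw $\theta$ from $\mu$ and transitions from $Q_\theta$. Under any plan, $\mu_t$ is the conditional law of $\theta$ given the history. Iterating (4) shows that the plan's expected payoff is at most $W(s,\mu)$, since the remainder after $t$ steps is bounded by $\|W\|(\delta\rho)^tv(s)$. A Borel selection of maximizers gives equality. The same argument applies when the first action is fixed.

*Lemma 2(ii).* The "if" part follows from (i). For the converse, first note that $J^\varphi_\theta(s)$ is continuous in $\theta$. Indeed, let $\theta_j\to\theta$ and fix $z$. Then $q_{\theta_j}(z,\cdot)\to q_\theta(z,\cdot)$ pointwise and $\int vq_{\theta_j}\,d\nu_z\to\int vq_\theta\,d\nu_z$. By generalized dominated convergence,

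$$\int g_j\,dQ_{\theta_j}(\cdot\mid z)\to\int g\,dQ_\theta(\cdot\mid z)$$

whenever the $g_j$ are Borel, $g_j\to g$ pointwise, and $|g_j|/v$ is uniformly bounded. Backward induction over histories shows that finite-horizon payoffs are continuous in $\theta$. By (R2), they converge to $J^\varphi_\theta(s)$ uniformly in $\theta$.

The functions $\theta\mapsto J^\varphi_\theta(s)$ thus form a convex subset of $C(\Theta')$. By hypothesis it is disjoint from the open convex set $\{g:\min g>c\}$. A separating functional is a nonzero positive measure, which can be normalized to some $\mu\in\Delta(\Theta')$. Then $\int J^\varphi_\theta(s)\mu(d\theta)\le c$ for all $\varphi$, so $W(s,\mu)\le c$.

*Lemma 2(iii).* Any two best-fitting densities agree $\nu_z$-a.e. Apply this to a countable dense subset of $\Theta^*$ and use continuity in $\theta$. ∎

### A.2 Proof of Lemma 3

*Step 1: an event of probability one.* Let $\mathcal G$ be a countable family of bounded continuous functions on $Z\times\Delta(\Theta)\times S$ that separates probability measures. For $g\in\mathcal G$, the function $Qg(z,\mu)=\int g(z,\mu,s')Q(ds'\mid z)$ is bounded and continuous. By the strong law for bounded martingale differences, almost surely

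$$\frac1t\sum_{\tau<t}\{g(z_\tau,\mu_\tau,s_{\tau+1})-Qg(z_\tau,\mu_\tau)\}\to0\quad\text{for all }g\in\mathcal G.\tag{5}$$

Almost surely, also, every $x_t$ is Bayes-optimal and $q_\theta(z_t,s_{t+1})>0$ for all $t$ and all $\theta\in\hat\Theta$. None of these events refers to $m$. Fix a history in their intersection that has a steady state $m$.

*Step 2: stationarity.* Let $\Gamma_t=\frac1t\sum_{\tau<t}[z_\tau,\mu_\tau,s_{\tau+1}]$, and let $P_t$ be its $(z,s')$-marginal. The $s$- and $s'$-marginals differ by $([s_t]-[s_0])/t$. Since $m_t$ converges and $\Delta(\Theta)$ is compact, the sequence $(\Gamma_t)$ is tight. By (5), each limit point has the form

$$\Gamma=\Lambda(dz,d\mu)\,Q(ds'\mid z),$$

where $\Lambda$ has $z$-marginal $m$. Hence $P_t\to P_m$ and $m$ is stationary. Moreover,

$$\int\bar w\,dP_t=\int w\,dm_t+\frac{t+1}{t}\int w\,dm_{t+1}-\frac{w(s_0)}t\to\int\bar w\,dP_m .$$

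*Step 3: concentration.* Write $L=L(m,\cdot)$, $L^*=\max L$ and $L_t(\theta)=\int\ln q_\theta\,dP_t$. The likelihood is continuous in $\theta$ and positive on $\hat\Theta$. So Bayes' rule applies at every date, and $\mu_t(d\theta)\propto e^{tL_t(\theta)}\mu_0(d\theta)$.

Let $O\supseteq\Theta^*$ be open, and choose $\varepsilon>0$ with $L\le L^*-3\varepsilon$ outside $O$. If $\theta_k\to\theta$ and $t_k\to\infty$, then Claim A(i), applied to $[\theta_k]\otimes P_{t_k}$, gives $\limsup_kL_{t_k}(\theta_k)\le L(\theta)$. By compactness, $L_t\le L^*-2\varepsilon$ outside $O$ for all large $t$.

Since $L$ is continuous at its maximizers, some $\hat\theta\in\hat\Theta$ has $L(\hat\theta)>L^*-\varepsilon$. The open set $A=\{q_{\hat\theta}>0\}$ has probability one under $P_m$ and under every $P_t$. On $N_{\hat\theta}\times A$, the function $\ln q$ is continuous and bounded in absolute value by a multiple of $\bar w$. Extend it by zero elsewhere. Claim A(ii) gives $L_{t_k}(\theta_k)\to L(\hat\theta)$ whenever $\theta_k\to\hat\theta$ and $t_k\to\infty$.

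It follows that $L_t\ge L^*-\varepsilon$ on some fixed neighborhood $N$ of $\hat\theta$ for all large $t$. Therefore $\mu_t(\Theta\setminus O)\le e^{-t\varepsilon}/\mu_0(N)$ for all large $t$, which proves (i).

*Step 4: regimes.* Assume weak identification and fix a limit point $\Gamma$. By Step 3, $\mu\in\Delta(\Theta^*)$ holds $\Gamma$-a.s. By Lemma 2(iii), (R1) and the proof of Lemma 1(i), the map $\theta\mapsto q_\theta(y)$ is a positive constant on $\Theta^*$ for $P_m$-a.e. $y$. So at $\Gamma$-a.e. point, $B$ is continuous and $B(y,\mu)=\mu$.

For bounded continuous $g$ on $S\times\Delta(\Theta)$,

$$\int\{g(s',B(y,\mu))-g(s,\mu)\}\,d\Gamma_t=\frac{g(s_t,\mu_t)-g(s_0,\mu_0)}{t}\to0 .$$

By Claim A(ii), the pairs $(s',\mu)$ and $(s,\mu)$ have the same law under $\Gamma$. Disintegrate $\Lambda(dz,d\mu)=n_\mu(dz)\lambda(d\mu)$, so that $m=\int n_\mu\,\lambda(d\mu)$. For $\lambda$-a.e. $\mu$, the measure $n_\mu$ is carried by $E_m$ and integrates $w$. By uniqueness of disintegration, it is also stationary for $\lambda$-a.e. $\mu$.

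Finally, the closed set $\{G(s,x,\mu)=W(s,\mu)\}$ carries every $\Gamma_t$, and hence carries $\Gamma$. For $\lambda$-a.e. $\mu$, its section at $\mu$ is a closed set of $n_\mu$-measure one, and so contains $E_{n_\mu}$. ∎

### A.3 Proof of Theorem 1

Let $m$ be stationary and let the SMDP be weakly identified given $m$. For $z\in E_m$, let $Q^*(\cdot\mid z)$ be the common prediction of the best-fitting models. For $\mu\in\Delta(\Theta^*)$ and $z=(s,x)\in E_m$, define

$$D_\mu=W(\cdot,\mu)-U,\qquad e(z)=U(s)-\int\{\pi(z,s')+\delta U(s')\}\,Q^*(ds'\mid z).$$

Call $\mu$ *worst at $s$* if it attains the minimum in (2) at $s$. Call a regime $(n,\mu)$ *exact* if $D_\mu=0$ on $S_n$ and $e=0$ on $E_n$.

**Claim B.**

*(i) $D_\mu\ge0$ and $e\ge0$. If $D_\mu(s)=0$, then $\mu$ is worst at $s$.*

*(ii) For $z=(s,x)\in E_m$,*

$$D_\mu(s)+e(z)\ge\delta\int D_\mu\,dQ^*(\cdot\mid z),\tag{6}$$

*with equality if and only if $x$ is Bayes-optimal at $(s,\mu)$.*

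*(iii) A regime $(n,\mu)$ is exact if $Q^*(S_n\mid z)=1$ for all $z\in E_n$.*

*(iv) $m$ is a maxmin equilibrium if and only if $e=0$ on $E_m$ and $\min_{\mu\in\Delta(\Theta^*)}D_\mu(s)=0$ for all $s\in S_m$. This is the case if $m$ is an average of exact regimes.*

*(v) If $e=0$ on $E_m$ and one belief is worst at every state, then $m$ is a Berk-Nash equilibrium.*

*Proof.* (i) Consider the functions $F\in\mathcal C$ with $F(s,\mu)\ge U(s)$ for all $s$ and all $\mu\in\Delta(\Theta^*)$. They form a nonempty closed set. Since $B(y,\cdot)$ maps $\Delta(\Theta^*)$ into itself, each such $F$ satisfies

$$TF(s,\mu)\ge\max_x\int\{\pi(s,x,s')+\delta U(s')\}\,\bar Q_\mu(ds'\mid s,x)\ge U(s)$$

for $\mu\in\Delta(\Theta^*)$. The set is thus invariant under $T$ and contains $W$. Taking $F=W$ in the display proves both statements about $D_\mu$. For $z\in E_m$, the integral in (2) equals $U(s)-e(z)$ whichever $\mu$ is chosen. Hence $U(s)\ge U(s)-e(z)$.

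(ii) By Lemma 2(iii), $G(z,\mu)=U(s)-e(z)+\delta\int D_\mu\,dQ^*(\cdot\mid z)$. So (6) is the inequality $W(s,\mu)\ge G(z,\mu)$.

(iii) Let $d=\sup_{S_n}D_\mu/v$, which is finite. For $z=(s,x)\in E_n$, equality in (6) and (R2) give

$$D_\mu(s)+e(z)\le\delta\rho\,d\,v(s).$$

Every $s\in S_n$ occurs in such a pair, and both terms on the left are nonnegative. Thus $d\le\delta\rho d$. So $d=0$, and then $e=0$ on $E_n$.

(iv) Definition 6(i) says that $e=0$. By Lemma 2(ii) and $D_\mu\ge0$, Definition 6(ii) says that $\min_\mu D_\mu(s)=0$. The pairs in $E_m$ at which both hold form a closed set. If $m$ is an average of exact regimes, this set has $m$-measure one, so it equals $E_m$.

(v) If $\mu$ is worst everywhere, then $U$ solves (1), so $V_\mu=U$. The condition $e=0$ then says that on-path actions attain the maximum in (1). ∎

Now take a history in the event of Lemma 3 that satisfies the hypotheses of Theorem 1. Let $(n,\mu)$ be a regime and $z\in E_n$. By (3) applied to $n$, and because there are no phantom transitions,

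$$\operatorname{supp}Q^*(\cdot\mid z)\subseteq\operatorname{supp}Q(\cdot\mid z)\subseteq S_n .$$

So every regime is exact by Claim B(iii). By Lemma 3(ii) and Claim B(iv), $m$ is a maxmin equilibrium.

For the last statement, note that likewise $Q^*(S_m\mid z)=1$ on $E_m$. Let $\mu\in\Delta(\Theta^*)$ and $z=(s,x)\in E_m$. Since $e(z)=0$, the action $x$ attains the maximum in (1) if and only if

$$V_\mu(s)-U(s)=\delta\int(V_\mu-U)\,dQ^*(\cdot\mid z).$$

This holds throughout $E_m$ if $V_\mu=U$ on $S_m$. Conversely, if it holds throughout $E_m$, then $\sup_{S_m}|V_\mu-U|/v$ is at most $\delta\rho$ times itself, and so is zero. ∎

### A.4 Proof of Theorem 2

**Claim C.** *Let $\delta>0$, and let $m$ be a connected maxmin equilibrium given which the SMDP is weakly identified and has no phantom transitions. Then $(m,\mu)$ is an exact regime for some $\mu$.*

*Proof.* First, $Q(\cdot\mid z)\ll Q^*(\cdot\mid z)$ for every $z\in E_m$. To see this, fix $\theta\in\Theta^*$. By (R3), the set $\{q_\theta>0\}$ equals $\{q_\theta\ge\exp(-C_\theta\bar w)\}$, so it is closed. Its probability under $[z]\otimes Q(\cdot\mid z)$ is therefore upper semicontinuous in $z$. This probability is one $m$-a.e., and hence on all of $E_m$. Absolute continuity now follows from (R1).

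Let $s^0$ be as in the definition of connectedness. By Claim B(iv), $e=0$ on $E_m$, and some $\mu\in\Delta(\Theta^*)$ has $D_\mu(s^0)=0$. The set $A=\{s\in S_m:D_\mu(s)=0\}$ is closed and contains $s^0$.

Let $z=(s,x)\in E_m$ with $s\in A$. By (6) and $\delta>0$, the function $D_\mu$ vanishes $Q^*(\cdot\mid z)$-a.s., and so $Q(\cdot\mid z)$-a.s. With (3), this gives $Q(A\mid z)=1$. Connectedness implies $A=S_m$. Since $Q^*(S_m\mid z)=1$, both sides of (6) vanish on $E_m$. Every on-path action is therefore Bayes-optimal at $\mu$. ∎

Take a history in the event of Lemma 3 that satisfies the hypotheses of Theorem 2. By Claim B(iv) and (v), it suffices in each case to show that $m$ is a maxmin equilibrium and that one belief is worst at every state.

*Case 1.* The posterior $B(s,x,\cdot,\mu)$ is a version of the conditional law of $\theta$ given $s'$. The subjective joint law of the next state and the posterior therefore does not depend on $s$. So $T$ preserves functions that do not depend on the state, as does the operator in (2). Hence $U$ and each $D_\mu$ are constant.

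In a regime, equality in (6) reads $(1-\delta)D_\mu+e(z)=0$. Every regime is thus exact, and $m$ is a maxmin equilibrium by Lemma 3(ii) and Claim B(iv). The minimization in (2) is the same at all states, so one belief is worst at all of them.

*Case 2.* All best-fitting models define the same MDP. By Lemma 2(i), $W(\cdot,\mu)=V_\mu=U$ for every $\mu\in\Delta(\Theta^*)$. So $D_\mu=0$, and every such belief is worst everywhere. Equality in (6) makes every regime exact, so $m$ is a maxmin equilibrium as in case 1.

*Case 3.* Pass to a subsequence along which $\mu_{t_k}\to\mu$. By Lemma 3(i), $\mu\in\Delta(\Theta^*)$. Optimality of $f$ gives

$$\int\{W(s,\mu_{t_k})-G(s,x,\mu_{t_k})\}\,f(dx\mid s,\mu_{t_k})=0 ,$$

and the integrand converges uniformly in $x$. Thus $G(s,x,\mu)=W(s,\mu)$ holds $m$-a.e., and by continuity on $E_m$. So $(m,\mu)$ is a regime. Because $S_m=S$, it is exact by Claim B(iii). Then $m$ is a maxmin equilibrium by Claim B(iv), and $\mu$ is worst everywhere by Claim B(i).

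*Case 4.* Every regime has $S_n=S$, so it is exact and its belief is worst everywhere. Apply Lemma 3(ii) and Claim B(iv).

*Case 5.* By Theorem 1, $m$ is a maxmin equilibrium. The belief from Claim C is worst at every visited state, by Claim B(i). At an unvisited state the best-fitting models agree, so every belief is worst there.

*Case 6.* Again $m$ is a maxmin equilibrium by Theorem 1. In a rectangular SMDP, $L(m,\cdot)$ is a sum of functions of the separate coordinates and has a finite maximum, so $\Theta^*$ is a product set. For each $s$, take a belief that is worst at $s$, and take its marginal on $\Theta_s$. The product of these marginals lies in $\Delta(\Theta^*)$ and is worst at every state.

In an ordered SMDP, the Bellman operator of $Q_{\underline\theta}$ preserves nondecreasing functions, so $V=V_{[\underline\theta]}$ is nondecreasing. For each $(s,x)$, the belief $[\underline\theta]$ then minimizes $\int\{\pi+\delta V\}\,d\bar Q_\mu(\cdot\mid s,x)$ over $\Delta(\Theta^*)$. Thus $V$ solves (2), and $[\underline\theta]$ is worst everywhere. ∎

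### A.5 Proof of Theorem 3

Part (i) follows from Claim C and Lemma 2(iii).

For (ii), let $x(s)$ be the action used at $s\in S_m$. Let $J(s)$ be the payoff from always following $x(\cdot)$ under $Q^*$. This is well defined because $Q^*$ keeps the state in $S_m$.

Let $W'$ and $G'$ refer to the problem with the bonus $\gamma$. Claim C, applied to that problem, gives $\mu\in\Delta(\Theta^*)$ at which each $x(s)$ is Bayes-optimal. By Lemma 2(iii), $W'(\cdot,\mu)=J$ on $S_m$. Since $J\le W(\cdot,\mu)\le W'(\cdot,\mu)$ there, all three coincide. For $s\in S_m$ and $x\ne x(s)$,

$$G(s,x,\mu)\le G'(s,x,\mu)-\gamma\le W(s,\mu)-\gamma .$$

By continuity, there is $\kappa>0$ such that $x(s)$ is the only Bayes-optimal action at each $s\in S_m$ whenever the belief is proportional to $\mu$ plus a nonnegative measure of mass at most $\kappa$.

Consider the Markov chain generated by $p_0$, $x(\cdot)$ and $Q$. It is irreducible on $S_m$, so its transition frequencies converge almost surely to $P_m$. Fix $\theta^*\in\Theta^*$ and a dense sequence $(\theta_j)_{j\ge1}$ in $\Theta$. Along the chain, put

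$$R_{j,t}=\prod_{\tau<t}\frac{q_{\theta_j}(y_\tau)}{q_{\theta^*}(y_\tau)} .$$

If $\theta_j\in\Theta^*$, then $R_{j,t}=1$. Otherwise $t^{-1}\ln R_{j,t}\to L(m,\theta_j)-L(m,\theta^*)<0$. In either case $\sup_tR_{j,t}$ is almost surely finite. Choose $c_j\in(0,2^{-j}]$ so small that

$$\Pr\big(c_j\sup\nolimits_tR_{j,t}>\kappa2^{-j}\big)\le\varepsilon2^{-j}.$$

The prior $\mu_0\propto\mu+\sum_jc_j[\theta_j]$ has full support. Along the chain, its posterior is proportional to $\mu+\sum_jc_jR_{j,t}[\theta_j]$. With probability at least $1-\varepsilon$, the added mass is at most $\kappa$ at all dates. Couple the agent's process with the chain until her first departure from $x(\cdot)$. On this event she never departs, so $m_t\to m$ almost surely on it. ∎

### A.6 Proof of Proposition 2

*Step 1: $m$ is not an equilibrium.* Since $L(m,(k,u))=\frac12\ln(u(1-u))$, the best-fitting models are $(\pm1,\frac12)$. They agree after $a$, so weak identification holds.

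If $a$ attained the maximum in (1) at both states, then $V_\mu=0$. But under any $\bar Q_\mu$, the probabilities that $b$ flips the two states sum to one. At one of them $b$ yields at least $1/10$, a contradiction.

Next, $U=0$ solves (2), because at state $s$ the model with $k=-s$ makes $b$ unprofitable. The plan $a,b,a,a,\dots$ earns $\delta/10$ in both best-fitting models. So Definition 6(ii) fails when $\delta>0$.

*Step 2: a known model.* Suppose that $(k,u)$ is known, and consider playing $b$ at state $k$ and $a$ at state $-k$. The difference $d$ between the values of these two states solves $d=\frac35-\eta-\delta(u-\eta)d$. Since $\eta\le1/32$, it follows that $d>1/4$. A one-shot deviation loses $d$ at state $k$, and loses $\frac25-\eta+\delta(u-\eta)d>1/4$ at state $-k$. The rule is thus optimal for every $u$, and any plan that starts with the other action loses at least $1/4$.

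*Step 3: thresholds.* At the current state $s$, let $R$ be the posterior odds of $k=s$ against $k=-s$. Compare any plan that starts with $b$ to the rule of Step 2 for $k=-s$. That rule does better by at least $1/4$ if $k=-s$, and worse by at most $1/(1-\delta)$ otherwise. By Lemma 2(i), $b$ is Bayes-optimal only if $R\ge r$. Symmetrically, $a$ is Bayes-optimal only if $R\le1/r$.

After a play of $b$ at odds $R$, the odds at the new state are

$$\frac{\eta}{(1-\eta)R}\le\frac r2 .\tag{7}$$

So $b$ is always followed by $a$. Let $n_s$ be the number of past plays of $a$ at state $s$. Then $n=n_1+n_{-1}\to\infty$.

*Step 4: the two states balance.* Successive flips go in opposite directions, so their likelihood ratios cancel in pairs. Hence, at state $s$,

$$R\ge\frac{r^2}{2}\cdot\frac{I(n_s,n_{-s})}{I(n_{-s},n_s)},\qquad I(i,j)=\int_{1/2}^{3/4}u^i(1-u)^j\,du .$$

Fix $\varepsilon\in(0,\frac14)$ and suppose that $n_s\ge(\frac12+\varepsilon)n$. Then

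$$I(n_{-s},n_s)\le2^{-n},\qquad I(n_s,n_{-s})\ge\int_{1/2}^{3/4}\big(u^{1/2+\varepsilon}(1-u)^{1/2-\varepsilon}\big)^n\,du .$$

The base of the last integrand exceeds $1/2$ near $u=\frac12+\varepsilon$. So $R>1/r$ once $n$ exceeds a bound that depends only on $\varepsilon$ and $\delta$. From then on, $n_s$ can increase only when $n_s<(\frac12+\varepsilon)n$. This holds for both states and every $\varepsilon$, so $n_s/n\to1/2$.

*Step 5: flips become rare.* Given $k$, the posterior density of $u$ is proportional to $u^{n_k}(1-u)^{n_{-k}}$. By Step 4, it concentrates at $1/2$. A play of $a$ at $s$ multiplies $R$ by the ratio of posterior means

$$\frac{E[u\mid k=s]}{E[1-u\mid k=-s]},$$

which therefore tends to one. By (7) and Step 3, $R$ must at least double between two plays of $b$. The gaps between plays of $b$ thus tend to infinity, and $b$ has limiting frequency zero. Together with Step 4, this gives $m_t\to m$. ∎
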